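# A SHARP LOSS OF SOBOLEV REGULARITY IN $L^1$-$L^2$-TV DENOISING ON RECTANGULAR DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation denoising with a combined $L^1$ and $L^2$ data-fidelity term is studied for bounded data on a box in $\mathbb R^d$ and arbitrary positive weights. With the $L^2$-term alone, the solution is known to inherit $W^{1,p}$-regularity from the datum. It is shown that for $d\ge2$ the combined model fails to do so for every $1<p<\infty$, and the loss is determined. Data in $W^{\sigma,p}$, $1/p<\sigma\le1$, give solutions with $\frac1q+(1-\frac1q)(\sigma-\frac1p)$ derivatives in $L^q$, $1<q\le p+1$, in the sense of Nikol'skii. This exponent is optimal for $d\ge2$. In particular, $H^1$-data give solutions in $H^s$ for all $s<3/4$ and, in general, for no $s>3/4$. In the plane, $W^{\sigma,p}$-data guarantee a solution in $W^{1,p}$ if $\sigma>1+1/p$, and do not if $\sigma<1+1/p$.

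**Key words.** total variation minimization, combined $L^1/L^2$ data-fidelity, Sobolev regularity, stability, staircasing, calibration

**AMS subject classifications.** 49N60, 49Q20, 46E35, 68U10, 94A08

## 1. Introduction.

Variational methods restore an image by balancing a data-fidelity term against a regularizer. The total variation (TV) is a popular regularizer because it admits edges [15]. It does little to enforce smoothness, so smoothness of the restored image has to come from the datum. How much is passed on determines, for instance, how well the solution can be approximated on a grid [18].

For the quadratic fidelity, that is, for the $L^2$-TV model, this is well understood. Hölder continuity and more general moduli of continuity are inherited [6, 13]. On convex domains so is $W^{1,p}$-regularity; see Porretta [14] for $p\ge2$ and Łasica and Rybka [12] for $1\le p\le\infty$. For other fidelities, the regularity results known to us mainly concern level sets and jumps [7, 8, 17].

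In order to remove Gaussian and salt-and-pepper noise together, Hintermüller and Langer [10] added an $L^1$-term to the quadratic one. Their explicit solution for a disk shows that the resulting $L^1$-$L^2$-TV model shares good properties with each of the pure models. It can preserve features exactly, as the $L^1$-TV model does, and it has unique solutions without abrupt transitions, as the $L^2$-TV model does. It is natural to ask whether it also shares the regularity theory of the latter. To our knowledge this question has not been considered.

In this paper we answer it for denoising of bounded data on a box. Lipschitz data still give Lipschitz solutions. However, for $d\ge2$ there is a datum lying in every $W^{1,p}$, $p<\infty$, whose solution lies in no $W^{1,q}$, $q>1$. Theorems 4.2 and 5.4 show that, measured in $L^p$, the worst loss for $W^{1,p}$-data is exactly $(p-1)/p^2$ derivatives. For $H^1$-data the solution thus keeps $3/4$ of a derivative, whatever the two positive weights are. The corresponding number is $1$ for the $L^2$-TV model and, on sufficiently large rectangles, $1/2$ for the $L^1$-TV model. In the plane, Theorems 4.3 and 5.4 identify $1+1/p$ as the critical smoothness of the datum for a solution in $W^{1,p}$.

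The upper bound on the loss follows from a stability estimate in $L^p$ with the optimal Hölder exponent $p/(p+1)$. For $p=2$ this improves, in our setting, on the exponent $1/2$ with which the data enter the energy estimate in [2, Theorem 3.3]. For the lower bound we perturb a ramp by a sparse self-similar pattern, which the model turns into a staircase.

Section 2 states the problem and illustrates the mechanism by an example. Section 3 collects basic facts. The positive results are proved in Section 4, and the counterexamples are constructed in Section 5. Section 6 applies both to the regularized functional used for computations in [10].

## 2. Problem Statement.

Let $\Omega\subset\mathbb R^d$ be a bounded open box, let $\alpha_1,\alpha_2>0$, and put $\kappa=\alpha_1/\alpha_2$. For $g\in L^\infty(\Omega)$ we denote by $Sg$ the unique solution of
$$\min_{u\in L^2(\Omega)}\ \alpha_1\|u-g\|_{L^1(\Omega)}+\alpha_2\|u-g\|_{L^2(\Omega)}^2+|Du|(\Omega).\tag{2.1}$$
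This is the model of [10] with isotropic total variation, identity operators, and the same datum in both fidelity terms. By the sum rule for subdifferentials, $u=Sg$ if and only if there is a measurable $\zeta$ with
$$f:=\alpha_1\zeta+2\alpha_2(g-u)\in\partial\mathrm{TV}(u),\qquad \zeta\in\operatorname{Sign}(g-u)\ \text{ a.e.}\tag{2.2}$$
Here $\operatorname{Sign}$ is the sign function with $\operatorname{Sign}(0)=[-1,1]$. The inclusion $f\in\partial\mathrm{TV}(u)$ means that $\int fv\le|Dv|(\Omega)$ for all $v\in BV\cap L^2$, with equality for $v=u$.

For $\alpha_1=0$ the solution map is nonexpansive in every $L^p$. The $L^1$-term destroys this property.

**Example 2.1.** Let $0<\varepsilon<\min\{1,\kappa/2\}$ and $\lambda=2\varepsilon/\kappa$. Divide $\Omega$ into thin congruent slabs orthogonal to $e_1$. Let $g=g(x_1)$ equal $\varepsilon$ on a fraction $\lambda$ of each slab, and $+1$ and $-1$ on the two halves of the remainder. Let $\tilde g$ be the same function with $0$ in place of $\varepsilon$.

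For $u\equiv\varepsilon$, take $\zeta=1-\lambda$ on $\{g=\varepsilon\}$. Then $f$ has mean zero on each slab. If the slabs are thin enough, its primitive in $x_1$ is bounded by $1$, so (2.2) holds. Hence $Sg\equiv\varepsilon$, and similarly $S\tilde g\equiv0$. Therefore
$$\|Sg-S\tilde g\|_{p+1}^{p+1}=\frac\kappa2\,\|g-\tilde g\|_p^p .$$

Thus a fraction of order $\varepsilon$ of the image can move the solution by $\varepsilon$ against the pull of the $L^2$-term. In Section 5 this effect is used to hold many level lines close to one curve.

## 3. Notations and Basic Facts.

We write $\|\cdot\|_p$ for the $L^p$-norm, $P(E)$ for the relative perimeter, and $\Delta_hv=v(\cdot+h)-v$. The Nikol'skii class $\operatorname{Lip}(s,L^q)$ consists of all $v\in L^q(\Omega)$ with
$$\|\Delta_hv\|_{L^q(\Omega\cap(\Omega-h))}\le C|h|^s\qquad\text{for all }h .$$
For $0<s'<s\le1$ one has $W^{s,q}\subset\operatorname{Lip}(s,L^q)\subset W^{s',q}$. We refer to [16] for fractional Sobolev spaces and to [3] for $BV$. The critical exponent will be
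$$s(\sigma,p,q)=\frac1q+\Big(1-\frac1q\Big)\Big(\sigma-\frac1p\Big).\tag{3.1}$$

Let $f\in\partial\mathrm{TV}(u)$. Then $\int f=0$, and $\int_Ef\le P(E)$ for every $E$. The coarea and layer-cake formulas give
$$P(\{u>t\})=\int_{\{u>t\}}f\qquad\text{for a.e. }t.\tag{3.2}$$
Consequently $f\in\partial\mathrm{TV}(\Phi(u))$ for every nondecreasing Lipschitz function $\Phi$.

We also use that $\partial\mathrm{TV}$ is completely accretive in the sense of Bénilan and Crandall [4]. That is, if in addition $\tilde f\in\partial\mathrm{TV}(\tilde u)$, and $T$ is nondecreasing and Lipschitz with $T(0)=0$, then
$$\int(f-\tilde f)\,T(u-\tilde u)\ge0.\tag{3.3}$$
To see this, assume $T'\le1$ and put $v=T(u-\tilde u)$. For smooth functions the chain rule gives $|\nabla(u-v)|+|\nabla(\tilde u+v)|\le|\nabla u|+|\nabla\tilde u|$. The integrated inequality extends to $BV$ by strict approximation and lower semicontinuity. Testing the two subgradient inequalities with $u-v$ and $\tilde u+v$ yields (3.3). For bounded $u,\tilde u$ it suffices that $T$ be continuous rather than Lipschitz, by uniform approximation.

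Finally, let $\mathbb T$ be the flat torus formed by $2^d$ reflected copies of $\Omega$, and extend functions evenly. Problem (2.1) and the facts above make sense on $\mathbb T$. For an even datum the minimizer on $\mathbb T$ is even, by uniqueness. The energy of an even function on $\mathbb T$ is $2^d$ times its energy on $\Omega$. Hence this minimizer is the extension of $Sg$. On $\mathbb T$ the map $S$ commutes with translations.

## 4. Stability and Regularity of Minimizers.

### 4.1. A Stability Estimate.

**Proposition 4.1.** *Let $g,\tilde g$ be bounded functions on $\Omega$ or on $\mathbb T$.*

*(i) If $g\le\tilde g$, then $Sg\le S\tilde g$. In general, $\|Sg-S\tilde g\|_\infty\le\|g-\tilde g\|_\infty$.*

*(ii) For $1\le p<\infty$,*
$$\|Sg-S\tilde g\|_{p+1}^{p+1}\le\|g-\tilde g\|_{p+1}^{p+1}+(p+1)\kappa\,\|g-\tilde g\|_p^p.\tag{4.1}$$

*Proof.* Put $u=Sg$, $\tilde u=S\tilde g$, $\delta=u-\tilde u$ and $\rho=g-\tilde g$. By (2.2) and (3.3),
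$$2\alpha_2\int(\delta-\rho)T(\delta)\le\alpha_1\int(\zeta-\tilde\zeta)T(\delta).$$
Where $\zeta>\tilde\zeta$ we have $g-u\ge0\ge\tilde g-\tilde u$, and so $\delta\le\rho$. Likewise $\delta\ge\rho$ where $\zeta<\tilde\zeta$. Hence $(\zeta-\tilde\zeta)T(\delta)\le(\zeta-\tilde\zeta)T(\rho)\le2|T(\rho)|$, and
$$\int(\delta-\rho)T(\delta)\le\kappa\int|T(\rho)|.$$

The choice $T(r)=r_+$ shows that $\rho\le0$ implies $\delta\le0$. Since $S(g+c)=Sg+c$ for constants $c$, (i) follows. In particular $u$ and $\tilde u$ are bounded. Now take $T(r)=|r|^p\operatorname{sign}r$ and use $(p+1)|\delta|^p|\rho|\le p|\delta|^{p+1}+|\rho|^{p+1}$. □

By (i), $Sg$ takes values between $\inf g$ and $\sup g$. Applied to translates, (i) also shows that Lipschitz data give Lipschitz solutions. Example 2.1 shows that the Hölder exponent $p/(p+1)$ in (4.1) is optimal.

Next we apply (4.1) to translates, as is done for the $L^2$-TV model in [18].

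**Theorem 4.2.** *Let $d\ge1$, $1<p<\infty$, $1/p<\sigma\le1$ and $1<q\le p+1$. If $g\in W^{\sigma,p}(\Omega)\cap L^\infty(\Omega)$, then $Sg\in\operatorname{Lip}(s(\sigma,p,q),L^q)$.*

*Proof.* We work on $\mathbb T$ and put $u=Sg$. Even reflection preserves $W^{\sigma,p}$ for $\sigma\le1$, so $\|\Delta_hg\|_p\le C|h|^\sigma$. By (4.1),
$$\|\Delta_hu\|_{p+1}^{p+1}\le\big(2\|g\|_\infty+(p+1)\kappa\big)\|\Delta_hg\|_p^p\le C|h|^{\sigma p}.$$
Moreover $\|\Delta_hu\|_1\le|h|\,|Du|(\mathbb T)$. With $\vartheta=(q-1)/p$, Hölder's inequality gives
$$\|\Delta_hu\|_q^q\le\|\Delta_hu\|_1^{1-\vartheta}\,\|\Delta_hu\|_{p+1}^{(p+1)\vartheta}\le C|h|^{1+(q-1)(\sigma-1/p)}.\qquad\square$$

### 4.2. Smoother Data in the Plane.

Estimate (4.1) cannot produce a full derivative. For smoother data we use instead that the multiplier $\zeta$ is unaffected by a change of contrast.

**Theorem 4.3.** *Let $d=2$, $1<p<\infty$ and $\sigma>1+1/p$. If $g\in W^{\sigma,p}(\Omega)$, then $Sg\in W^{1,p}(\Omega)$.*

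*Proof.* Extend $g$ to $W^{\sigma,p}(\mathbb R^2)$ and approximate it by test functions. The convergence is also uniform, since $\sigma p>2$. By Proposition 4.1(i), it suffices to bound $\|\nabla Sg\|_p$ in terms of $\|g\|_{W^{\sigma,p}(\mathbb R^2)}$ for $g\in C_c^\infty(\mathbb R^2)$. For such $g$ the solution $u=Sg$ is Lipschitz and takes values in $I=g(\overline\Omega)$.

For $t\in I$ let $x_t$ maximize $|\nabla g|$ on $\{g=t\}\cap\overline\Omega$. These points are analogous to the ridge lines in [9]. The admissible pairs $(t,x_t)$ form a Borel set with compact sections, so $x_t$ can be chosen measurably. Put $M(t)=1+|\nabla g(x_t)|$.

*Step 1.* We work with the even extensions of $g|_\Omega$ and $u$ to $\mathbb T$. For $G>0$ define $\Phi$ by $\Phi'=1/\max\{G,M\}$. Then $\Phi$ is strictly increasing and $\Phi(g)$ is $1$-Lipschitz. Also $f\in\partial\mathrm{TV}(\Phi(u))$ and $\zeta\in\operatorname{Sign}(\Phi(g)-\Phi(u))$.

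Fix $e\in\{\pm e_1,\pm e_2\}$ and $h>0$, and write $\Delta=\Delta_{he}$. Where $\Delta\Phi(u)>h$, we have $\Delta(\Phi(g)-\Phi(u))<0$, and therefore $\Delta\zeta\le0$. Apply (3.3) to $\Phi(u)(\cdot+he)$ and $\Phi(u)$. With $T_\varepsilon(r)=\min\{1,(r-1)_+/\varepsilon\}$ we obtain
$$\int(\Delta u-\Delta g)\,T_\varepsilon\big(\Delta\Phi(u)/h\big)\le0.$$
Divide by $h$, let $h\to0$, and then let $\varepsilon\to0$. With $Q=\{\partial_eu>M(u)\}$, the chain rule and dominated convergence give
$$\int_{Q\cap\{\partial_eu>G\}}(\partial_eu-\partial_eg)\le0.$$
Multiplying by $G^{p-2}$ and integrating over $G>0$, we find $\int_Q(\partial_eu)^{p-1}(\partial_eu-\partial_eg)\le0$. Hence $\|\partial_eu\|_{L^p(Q)}\le\|\partial_eg\|_p$.

Outside $Q$ we have $(\partial_eu)_+^p\le M(u)^{p-1}|\nabla u|$. By (3.2), almost every level set of $u$ has perimeter at most $\|f\|_1\le(\alpha_1+2\alpha_2|I|)|\mathbb T|$. The coarea formula and summation over $e$ yield
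$$\|\nabla u\|_p^p\le C\|\nabla g\|_p^p+C(1+|I|)\int_IM(t)^{p-1}\,dt.\tag{4.2}$$

*Step 2.* Let $\mu$ be the image of the measure $dt/M(t)$ under $t\mapsto x_t$. Then
$$\int_IM^{p-1}\,dt=\int(1+|\nabla g|)^p\,d\mu .$$
Take $G=1$, so that $\Phi'=1/M$. For any disk $B_r$ of radius $r$, the mass $\mu(B_r)$ is at most the oscillation of $\Phi(g)$ on $B_r\cap\overline\Omega$. Thus $\mu(B_r)\le2r$.

We conclude by the usual trace inequality for such measures, cf. [1]. Let $\nabla g=\sum_{j\ge0}F_j$ be a Littlewood–Paley decomposition on $\mathbb R^2$. Then $F_j=F_j*\phi_j$, where $\phi_j=4^j\phi(2^j\cdot)$ for a fixed even Schwartz function $\phi$. The growth bound on $\mu$ gives $|\phi_j|*\mu\le C2^j$. By Jensen's inequality,
$$\|F_j\|_{L^p(\mu)}\le C2^{j/p}\|F_j\|_p\le C2^{j(1+1/p-\sigma)}\|g\|_{W^{\sigma,p}(\mathbb R^2)}.$$
This is summable, which bounds the right-hand side of (4.2). □

## 5. Loss of Regularity.

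We first work in the plane, with coordinates $(x,y)$ chosen so that $\Omega=(0,A)\times(-5B,5B)$.

### 5.1. A Family of Exact Solutions.

The $L^1$-term can balance curvature of size up to $\alpha_1$; cf. [8]. We use level lines on which this bound is attained almost everywhere. For $\ell=A/(2N)$ with $N\in\mathbb N$ large, put
$$k(x)=\alpha_1(-1)^{\lfloor x/\ell\rfloor},\qquad\nu_1(x)=-\int_0^xk,\qquad\nu_2=\sqrt{1-\nu_1^2},$$
$$\Gamma(x)=-\int_0^x\frac{\nu_1}{\nu_2},\qquad Y=y-\Gamma(x).$$
Since $|\nu_1|\le\alpha_1\ell$, we can fix $\ell$ so small that
$$\nu_2\ge\tfrac12,\qquad1-\nu_2\le\alpha_1B,\qquad|\Gamma|\le B,\qquad\ell\le B,\qquad\alpha_2\ell^2\le10^{-4}.\tag{5.1}$$
The unit field $\nu=(\nu_1,\nu_2)$ satisfies $\operatorname{div}\nu=-k$ and $\nabla Y=\nu/\nu_2$. The change of variables $(x,y)\mapsto(x,Y)$ is of class $W^{2,\infty}$ and preserves area.

Choose an odd smooth function $m$, supported in $\{4B<|y|<5B\}$ and nonnegative for $y>0$, with
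$$\int_{4B}^{5B}(\alpha_1\operatorname{sign}m+2\alpha_2m)=1.$$
A suitable multiple of a bump with short support will do. Define
$$z=\begin{cases}\nu,&|y|\le2B,\\ \big((3-|y|/B)\nu_1,\ \nu_2\big),&2B\le|y|\le3B,\\ \big(0,\ \nu_2+(|y|/B-3)(1-\nu_2)\big),&3B\le|y|\le4B,\\ \big(0,\ 1-\int_{4B}^{|y|}(\alpha_1\operatorname{sign}m+2\alpha_2m)\big),&4B\le|y|\le5B.\end{cases}$$
This field is Lipschitz, satisfies $|z|\le1$, and has zero normal component on $\partial\Omega$.

We call $U:\mathbb R\to\mathbb R$ a *profile* if it is continuous, nondecreasing, and constant on $(-\infty,-B]$ and on $[B,\infty)$.

**Lemma 5.1.** *For every profile $U$ we have $S(U(Y)+m(y))=U(Y)$.*

*Proof.* The measure $D(U(Y))$ is supported in $\{|y|\le2B\}$ and has direction $\nu=z$. Hence $-\operatorname{div}z\in\partial\mathrm{TV}(U(Y))$. For $|y|<4B$ we have $m=0$ and $|\operatorname{div}z|\le\alpha_1$. For $|y|>4B$ we have $-\operatorname{div}z=\alpha_1\operatorname{sign}m+2\alpha_2m$. Thus (2.2) holds. □

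### 5.2. A Pinning Pattern.

We now perturb the ramp $Y$ with amplitude of order $a$, so that a range of levels of length $2a$ is compressed into a layer of mean thickness $O(b)$, where $b\ll a$. The perturbation contains rows of small spots. As in Example 2.1, the spots fill a fraction of order $a$ of each row. The rows are refined dyadically towards the layer, in the manner of the branching constructions of Kohn and Müller [11].

Put $K=2/\kappa$. Let $a>0$ be so small that
$$4Ka<1,\qquad33\alpha_1a\le2,\qquad33\alpha_2a^2\le4.\tag{5.2}$$
For an integer $n\ge2$ and $0\le i\le n$, set
$$y_i=2^{2-i}a,\qquad\ell_i=2^{-i}\ell,\qquad b=y_n,\qquad X_i=\{x:\operatorname{dist}(x,\ell_i\mathbb Z)\le Ka\ell_i\}.$$

Fix a smooth $\psi:[0,\infty)\to[0,1]$ which equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Fix also an odd smooth $\omega$ whose restriction to $(0,\infty)$ takes values in $[0,1]$, equals $1$ on $[\frac12,1]$, and is supported in $(\frac14,2)$. Define
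$$\psi_i(x)=\psi\Big(\frac{\operatorname{dist}(x,\ell_i\mathbb Z)}{Ka\ell_i}\Big),\qquad\chi_r(x)=\frac{k(x)}{\alpha_1}\Big(1-\psi\Big(\frac{2\operatorname{dist}(x,\ell\mathbb Z)}r\Big)\Big).$$
The pattern is
$$\xi(x,Y)=2a\,\chi_{Ka\ell}(x)+5a\sum_{i=0}^n\omega(Y/y_i)\big(\psi_i(x)+\psi_0(x)\big),\qquad|Y|\le50a,\tag{5.3}$$
extended in $Y$ with period $100a$. The sum vanishes for $8a\le|Y|\le50a$ and has at most three nonzero terms at each point. Hence $\xi$ is smooth in $(x,Y)$ and $|\xi|\le32a$. Note that $\psi_i=1$ on $X_i$, and that $\chi_{Ka\ell}=k/\alpha_1$ outside $X_0$.

**Lemma 5.2.** *Let $\eta\in C_c^\infty(-B,B)$, $1<p<\infty$ and $1/p<\sigma<2$. Then $\|\eta(Y)\xi\|_{W^{\sigma,p}(\Omega)}\le Ca\,b^{1/p-\sigma}$, with $C$ independent of $a$ and $n$.*

This is proved in the Appendix. The next proposition is the main step.

**Proposition 5.3.** *Let $c\in100a\mathbb Z$ satisfy $|c|+50a\le B$. Let $g\in L^\infty(\Omega)$ equal $Y+\xi$ on $\{|Y-c|\le50a\}$. Suppose that $u=Sg$ satisfies*
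$$u\ge c+a\ \text{ on }\{Y\ge c+33a\},\qquad u\le c-a\ \text{ on }\{Y\le c-33a\}.\tag{5.4}$$
*Then $|\{u>t\}\,\triangle\,\{Y>c\}|\le16Ab$ for almost every $t\in(c-a,c+a)$.*

*Proof.* Subtracting $c$ from $Y$, $g$, $u$ and $t$, we may write $c=0$. Let $t$ satisfy (3.2), and put $E=\{u>t\}$ and $F=\{Y>0\}$. By (5.4), $E\triangle F\subset\{|Y|\le33a\}$.

*Step 1: bounds for $f$.* For $b/2<|Y|\le4a$, define $i=i(Y)$ by $y_i/2<|Y|\le y_i$. For $4a<|Y|\le33a$, put $i=0$.

For $0<Y\le33a$ the sum in (5.3) is nonnegative, so $g-t\ge-3a$. If moreover $Y>b/2$, then
$$g-t\ge a\qquad\text{whenever }k(x)>0\text{ or }x\in X_i.$$
Indeed, for $Y>4a$ we have $g\ge Y-2a\ge2a$. For $Y\le4a$ and $x\in X_i\cup X_0$ we have $g\ge-2a+5a$. In the remaining case $\chi_{Ka\ell}=1$, and so $g\ge2a$.

On $F\setminus E$ we have $g-u\ge g-t$, and $\zeta=1$ wherever $g>t$. Hence on $(F\setminus E)\cap\{Y>b/2\}$ the function $f$ in (2.2) satisfies
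$$f-k\ \ge\ r_i^+(x):=\begin{cases}2\alpha_2a,&k(x)>0,\\-6\alpha_2a+2\alpha_11_{X_i}(x),&k(x)<0.\end{cases}$$
The same argument with all signs reversed gives $k-f\ge r_i^-$ on $(E\setminus F)\cap\{Y<-b/2\}$, where $r_i^-$ is defined with the two cases interchanged.

In the strip $\Sigma=\{|Y|\le b/2\}$ we use only the first term of (5.3). Outside $X_0$ it ensures that $g>t$ if $Y>0$ and $k>0$, and that $g<t$ if $Y<0$ and $k<0$. Thus
$$(1_F-1_E)(f-k)\ge-6\alpha_2a-2\alpha_11_{X_0}\qquad\text{on }\Sigma.\tag{5.5}$$

*Step 2: a calibration.* Between consecutive points of $\ell_i\mathbb Z$ the function $k$ is constant, and $X_i$ occupies a fraction $2Ka$. Since $4\alpha_1K=8\alpha_2$, both $r_i^+$ and $r_i^-$ have mean $2\alpha_2a$ on each such interval. Define
$$w(x,Y)=\pm\int_0^x\big(2\alpha_2a-r^\pm_{i(Y)}\big)\qquad\text{for }b/2<\pm Y\le33a,$$
and $w=0$ otherwise. Then $w$ vanishes for $x\in\ell_i\mathbb Z$, in particular for $x=0$ and $x=A$. The integrand is at most $8\alpha_2a$, so
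$$|w|\le8\alpha_2a\ell_i=2\alpha_2\ell y_i\le4\alpha_2\ell|Y|.$$

Let $\theta(Y)=\alpha_2a|Y|/4$ for $|Y|\le33a$. Extend it to a Lipschitz function with values in $[0,1]$ that vanishes for $|Y|\ge50a$. Put
$$Z=z-\theta(Y)\,\nu+w\,(1,\Gamma').$$
For $|Y|\le50a$ we have $z=\nu$. The vector $(1,\Gamma')$ is orthogonal to $\nu$ and has length at most $2$. For $|Y|\le33a$, (5.1) gives $4w^2\le64\cdot33\,\alpha_2^2\ell^2a|Y|\le\theta$, and hence $|Z|^2\le(1-\theta)^2+\theta\le1$. Elsewhere $w=0$, so $|Z|\le1$ on all of $\Omega$.

The derivative along $(1,\Gamma')$ is $\partial_x$ at fixed $Y$. Therefore the field $w(1,\Gamma')$ has the bounded divergence $\partial_xw$ and zero normal trace on $\partial\Omega$, although $w$ jumps in $Y$. It follows that $P(E)\ge-\int_E\operatorname{div}Z$.

For $F$ equality holds, because $\int_F\partial_xw=0$ and $z-\theta\nu$ is the inner unit normal on $\{Y=0\}$. On the other hand, $P(E)=\int_Ef$ and $P(F)\ge\int_Ff$. These four relations give
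$$\int_\Omega(1_F-1_E)(f+\operatorname{div}Z)\le0.\tag{5.6}$$

*Step 3: conclusion.* For $|Y|\le33a$,
$$f+\operatorname{div}Z=(f-k)+\partial_xw+\big(\theta k-\theta'/\nu_2\big).$$
By (5.1) and (5.2), the last bracket is at most $\alpha_2a$ in absolute value. By Step 1 and the definition of $w$, the integrand in (5.6) is therefore at least $\alpha_2a$ on $(E\triangle F)\setminus\Sigma$. By (5.5), its integral over $\Sigma$ is at least
$$-(7\alpha_2a+4\alpha_1Ka)Ab=-15\alpha_2aAb.$$
Hence $|(E\triangle F)\setminus\Sigma|\le15Ab$. Since $|\Sigma|=Ab$, the claim follows. □

### 5.3. Optimality of the Exponents.

**Theorem 5.4.** *Let $\Omega$ be any box in $\mathbb R^d$, $d\ge2$, and let $\alpha_1,\alpha_2>0$.*

*(i) Let $1<p<\infty$ and $1/p<\sigma<1+1/p$. There is $g\in W^{\sigma,p}(\Omega)\cap C(\overline\Omega)$ such that $Sg\notin\operatorname{Lip}(s',L^q)$ for all $1<q<\infty$ and all $s'>s(\sigma,p,q)$. In particular, $Sg\notin W^{1,q}(\Omega)$ for all $q>1$.*

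*(ii) There is $g\in\bigcap_{p<\infty}W^{1,p}(\Omega)$ such that $Sg\notin W^{1,q}(\Omega)$ for all $q>1$.*

*Proof.* If $g$ depends on two variables only, slicing shows that $Sg$ is the planar solution, extended constantly in the other variables. So let $d=2$.

Fix a smooth profile $U^0$ with $U^0(Y)=Y$ on $[-B/2,B/2]$. Choose $\eta_j\in C_c^\infty(-B/2,B/2)$, $j\ge1$, with disjoint supports and values in $[0,1]$, such that $\eta_j=1$ on an interval $I_j$ of length $\lambda_j>0$.

Let $\beta_j\in(0,1)$ be numbers to be specified. For an integer $n_j$, put
$$b_j=2^{(2-n_j)/(1-\beta_j)},\qquad a_j=b_j^{\beta_j}.$$
Then $b_j=2^{2-n_j}a_j$, and $a_j\to0$ as $n_j\to\infty$. We take $n_j\ge2$ so large that $a_j$ satisfies (5.2) and
$$a_j\le2^{-j},\qquad400a_j\le\lambda_j,\qquad32a_j\|\eta_j'\|_\infty\le1.$$
Let $\xi_j$ be the corresponding pattern, and define the continuous function
$$g=U^0(Y)+m(y)+\sum_j\eta_j(Y)\,\xi_j(x,Y).$$

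The functions $U^\pm=U^0\pm32\sum_ja_j\eta_j$ are profiles, and $U^-(Y)\le g-m\le U^+(Y)$. By Lemma 5.1 and Proposition 4.1(i), the solution $u=Sg$ satisfies $U^-(Y)\le u\le U^+(Y)$.

There are at least $\lambda_j/(200a_j)$ points $c\in100a_j\mathbb Z$ with $[c-50a_j,c+50a_j]\subset I_j$. For each of them, $U^-(c+33a_j)=c+a_j$ and $U^+(c-33a_j)=c-a_j$. Thus (5.4) holds.

Apply Proposition 5.3 at one level $t_-<c-a_j/2$ and at one level $t_+>c+a_j/2$. Put $h_j=64b_j$, so that the strip $\{c-h_j<Y<c\}$ has area $64Ab_j$. On this strip, each of the inequalities
$$u(x,y)\le t_-,\qquad u(x,y+h_j)>t_+$$
fails on a set of area at most $16Ab_j$. The strips belonging to different $c$ are disjoint. Hence
$$\big|\{\Delta_{h_je_2}u\ge a_j\}\big|\ge\frac{A\lambda_jb_j}{7a_j},\qquad\|\Delta_{h_je_2}u\|_q^q\ge\frac A7\,\lambda_j\,a_j^{q-1}b_j.\tag{5.7}$$

For (i), put $\beta=\sigma-1/p$ and choose $\beta_j\in(\beta,1)$ with $\beta_j\to\beta$. Lemma 5.2 gives $\|\eta_j\xi_j\|_{W^{\sigma,p}}\le C_jb_j^{\beta_j-\beta}$. Take $n_j$ so large that this is at most $2^{-j}$ and that $b_j^{1/j}\le\lambda_j$. Since $U^0(Y)+m\in W^{2,\infty}$, we have $g\in W^{\sigma,p}$. By (5.7),
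$$\|\Delta_{h_je_2}u\|_q^q\ge\frac A7\,b_j^{\,1+(q-1)\beta_j+1/j}.$$
The exponent tends to $q\,s(\sigma,p,q)$, and $s(\sigma,p,q)<1$. This proves (i).

For (ii), choose $\beta_j=1-1/(j+2)$. By Lemma 5.2, we can take $n_j$ so large that $\|\eta_j\xi_j\|_{W^{1,j+1}}\le2^{-j}$ and $a_j/b_j\ge\max\{j,\lambda_j^{-j}\}$. Then $g\in W^{1,p}$ for all $p<\infty$. For $1<q<\infty$, (5.7) gives
$$h_j^{-q}\|\Delta_{h_je_2}u\|_q^q\ge c_q\,(a_j/b_j)^{q-1-1/j}\to\infty.\qquad\square$$

**Remark 5.5 (The pure models).** For bounded $H^1$-data and $d\ge2$, Theorems 4.2 and 5.4 give the optimal class $\operatorname{Lip}(3/4,L^2)$. For $\alpha_1=0$ the solution is in $H^1$ [12, 14]. For $\alpha_2=0$ every minimizer lies in $BV\cap L^\infty\subset\operatorname{Lip}(1/2,L^2)$. This last class is optimal on the rectangle above if $\alpha_1B\ge1$, as we now show.

Replace the last line in the definition of $z$ by $(0,5-|y|/B)$. Let $U$ be a profile which vanishes for $Y\le0$, equals $1/|\log Y|$ for small $Y>0$, is smooth on $(0,\infty)$, and is constant for $Y\ge B/2$. Then $U\in H^{1/2}_{\rm loc}(\mathbb R)$. With $\varrho(x)=\operatorname{dist}(x,\ell\mathbb Z)\,k(x)/\alpha_1$, put
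$$g=\int_0^1U(Y+\tau\varrho(x))\,d\tau .$$
This is the standard extension of an $H^{1/2}$-trace from the lines $x\in\ell\mathbb Z$, so $g\in H^1(\Omega)$.

By monotonicity $k\,(g-U(Y))\ge0$, and $g=U(Y)$ for $|y|\ge2B$. Hence $-\operatorname{div}z\in\alpha_1\operatorname{Sign}(g-U(Y))$, and $U(Y)$ is an $L^1$-TV minimizer. Since $U$ is not Hölder continuous, the one-dimensional embedding theorem shows that $U(Y)\notin\operatorname{Lip}(s,L^2)$ for $s>1/2$.

## 6. Application to the Regularized Functional.

The algorithm in [10, Section 5.3.1] replaces the $L^1$-term in (2.1) by
$$\min_v\ \alpha_1\|v\|_1+\frac1{2\gamma}\|u-g-v\|_2^2,\qquad\gamma>0.$$
This is a Huber-type term; see also [5]. Let $u_\gamma$ denote the resulting minimizer. Sobolev regularity is then inherited, and the preceding construction shows how the estimate degenerates as $\gamma\to0$.

**Corollary 6.1.** *Let $1<p<\infty$ and $g\in W^{1,p}(\Omega)\cap L^\infty(\Omega)$. Then*
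$$\|\partial_iu_\gamma\|_p^p\le\Big(1+\frac1{2\alpha_2\gamma}\Big)\|\partial_ig\|_p^p,\qquad i=1,\dots,d.$$
*For $d\ge2$ there are such a datum $g$ and a sequence $\gamma_j\to0$ with $\|\nabla u_{\gamma_j}\|_p^p\ge\gamma_j^{-1+o(1)}$.*

*Proof.* Put $r=g-u_\gamma$. The optimality condition is
$$f:=\max\{-\alpha_1,\min\{\alpha_1,r/\gamma\}\}+2\alpha_2r\in\partial\mathrm{TV}(u_\gamma).$$
By (2.2), $u_\gamma=S\tilde g$ for $\tilde g=u_\gamma+(|f|-\alpha_1)_+\operatorname{sign}(f)/(2\alpha_2)$. The difference $\tilde g-u_\gamma$ lies between $0$ and $r$, and it equals $r$ when $|r|\ge\alpha_1\gamma$. Hence $|\tilde g-g|\le\alpha_1\gamma$, and Proposition 4.1(i) gives $\|u_\gamma-Sg\|_\infty\le\alpha_1\gamma$.

On $\mathbb T$ we have $\Delta_hf=W(\Delta_hg-\Delta_hu_\gamma)$, with a weight $2\alpha_2\le W\le2\alpha_2+1/\gamma$. Use (3.3) with $T(t)=|t|^{p-1}\operatorname{sign}t$, followed by Hölder's inequality. This gives $\int W|\Delta_hu_\gamma|^p\le\int W|\Delta_hg|^p$, which implies the first claim.

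For the second claim, take $g$ from Theorem 5.4(i) with $\sigma=1$, and put $\gamma_j=a_j/(4\alpha_1)$. On the set in (5.7) we have $\Delta_{h_je_2}u_{\gamma_j}\ge a_j/2$. Since $\beta_j\to1-1/p$ and $\lambda_j\ge b_j^{1/j}$, it follows that
$$\|\nabla u_{\gamma_j}\|_p^p\ge c\,\lambda_j(a_j/b_j)^{p-1}\ge a_j^{-1+o(1)}.\qquad\square$$

## 7. Conclusion.

For denoising of bounded data on a box in dimension $d\ge2$, an $L^1$-term of any positive weight changes the regularity theory of the $L^2$-TV model. We have found the optimal smoothness exponent (3.1) for $1/p<\sigma\le1$ and $1<q\le p+1$. In the plane we have also found the critical smoothness $1+1/p$ of the datum for a $W^{1,p}$-solution.

For $1<\sigma<1+1/p$, and for $q>p+1$, Theorem 5.4 limits the smoothness of the solution, but we have not proved a matching positive result. The endpoint $\sigma=1+1/p$, the critical smoothness for $d\ge3$, and the question whether $H^1$-data give solutions in $H^{3/4}$ itself are not settled here. Other domains, and the blurring and inpainting operators admitted in [10], are also outside the scope of our proofs.

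## Appendix A. Proof of Lemma 5.2.

All constants below are independent of $a$ and $n$. Say that $v\in W^{2,\infty}(\Omega)$ has *scale* $r\le C$ if $\|D^jv\|_\infty\le Cr^{-j}$ for $j=0,1,2$ and $|\operatorname{supp}v|\le Cr$. This property is unaffected by the change of variables $(x,y)\mapsto(x,Y)$. For such $v$, interpolation gives
$$\|v\|_{W^{\sigma,p}}\le C\|v\|_p^{1-\sigma/2}\|v\|_{W^{2,p}}^{\sigma/2}\le Cr^{1/p-\sigma}.\tag{A.1}$$

Let $v_i$ be $\eta(Y)$ times the periodic extension of $\omega(Y/y_i)(\psi_i+\psi_0)$. Since $Ka\ell\ge Ka\ell_i=K\ell y_i/4$, its derivatives satisfy the bounds for scale $y_i$. Its support meets $O(1/a)$ periods. In each period it has height at most $4y_i$ and occupies a fraction at most $8Ka$ of $(0,A)$. Hence $v_i$ has scale $y_i$. As $\sigma>1/p$, (A.1) gives
$$\sum_{i=0}^n\|v_i\|_{W^{\sigma,p}}\le Cb^{1/p-\sigma}.$$

For the first term of (5.3), put $r_j=2^jKa\ell$ and choose $J\ge0$ with $\ell/8<r_J\le\ell/4$. Write
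$$\chi_{r_0}=\chi_{r_J}+\sum_{j=0}^{J-1}(\chi_{r_j}-\chi_{r_{j+1}}).$$
After multiplication by $\eta(Y)$, the first term has scale $r_J$ and the $j$th summand has scale $r_j$. By (A.1) and $b\le a$,
$$\|\eta(Y)\chi_{r_0}\|_{W^{\sigma,p}}\le Ca^{1/p-\sigma}\le Cb^{1/p-\sigma}.$$
Multiplying the two estimates by $5a$ and $2a$, respectively, proves the lemma. □
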